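# Scheduling unit-demand jobs with bounded tardiness to match the optimum for every convex function of resource usage

Claude

*Autonomous unpublished manuscript*

**Keywords:** Scheduling; Load balancing; Convex optimization; Majorization; Tardiness

## Abstract

We consider $n$ non-preemptive jobs with integer release dates, deadlines and processing times, each using one unit of a common resource. For unit processing times, a single schedule minimizes every convex function of the resource usage. Kis and Szögi showed that this fails for longer jobs, even if they have a common length $p$. We ask how late the jobs must be allowed to finish so that one schedule costs no more than any on-time schedule, for all convex functions at once. For jobs of common length $p$, the worst-case answer is exactly $p-1$. For arbitrary lengths up to $P$, tardiness below $5P/2$ suffices, whatever the number of jobs and the peak load. In both cases our schedule even costs no more than any on-time preemptive schedule. For jobs of common length with agreeable release dates and deadlines, no tardiness is needed to match the non-preemptive optima. All three schedules can be computed with $\mathcal O(n^2)$ arithmetic operations.

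## 1. Introduction

Consider jobs $J_1,\dots,J_n$, each of which uses one unit of a resource while it runs. Job $J_j$ has an integer processing time $p_j\ge1$ and a window $[r_j,d_j)$ with integer endpoints, where $r_j+p_j\le d_j$. A *schedule* $\mathcal S$ gives each job a real starting time $S_j\ge r_j$. The *tardiness* of $J_j$ is $(S_j+p_j-d_j)_+$, where $x_+=\max\{x,0\}$. The tardiness of $\mathcal S$ is the largest of these numbers, and $\mathcal S$ is *feasible* if it is zero.

The load at time $t$ is $\ell^{\mathcal S}(t)=|\{j\mid S_j\le t<S_j+p_j\}|$. For a convex function $f:\mathbb R_{\ge0}\to\mathbb R$ with $f(0)=0$, let

$$cost_f(\mathcal S)=\int_{\mathbb R} f(\ell^{\mathcal S}(t))\,dt .$$

The normalization $f(0)=0$ does not affect the comparison of schedules over a common horizon. We also use these definitions for *feasible preemptive schedules*, in which a job may be split into finitely many non-overlapping pieces inside its window.

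If all jobs have unit length, some feasible schedule is optimal for every convex $f$ (Hajek, 1990; Harvey et al., 2006; Burcea et al., 2016). A planner then does not need to know the cost function, and never has to choose between a low peak and a low total overload. Kis and Szögi (2024) studied jobs of a common length $p$. They gave a polynomial-time algorithm for any given $f$, and an example with $p=5$ in which two convex functions have no common optimal schedule.

Their example raises a quantitative question. Call a schedule $\mathcal S$, feasible or not, *universal* if

$$cost_f(\mathcal S)\le cost_f(\mathcal S')\quad\text{for every feasible }\mathcal S'\text{ and every convex }f .$$

No loss in cost is permitted here. *How much tardiness does a universal schedule need?* We study three variants of this question.

**Problem $Q_1$.** All jobs have the same processing time $p$, and the windows are arbitrary.

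We show that tardiness $p-1$ is necessary in the worst case (Section 3) and always sufficient (Section 4). The classical result for unit jobs with interval windows is the case $p=1$.

**Problem $Q_2$.** The processing times are arbitrary, and $P=\max_j p_j$.

Here it is strongly NP-complete even to decide whether a feasible schedule with peak load 1 exists (Garey and Johnson, 1979). Nevertheless, we construct a universal schedule of tardiness below $5P/2$ in polynomial time (Section 5). By the lower bound for $Q_1$, the dependence on $P$ is optimal up to a constant factor.

**Problem $Q_3$.** All jobs have the same processing time $p$, and the windows are *agreeable*: the jobs can be indexed so that $r_1\le\dots\le r_n$ and $d_1\le\dots\le d_n$.

We prove that a feasible universal schedule exists for every $p$ (Section 6). Thus, for equal-length jobs, conflicts between cost functions require nested windows. Two distinct windows, one nested in the other, already produce such a conflict.

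Throughout, running times count arithmetic operations, including rounding to an integer.

## 2. Related work

The closest work is that of Kis and Szögi (2024). For equal-length jobs and a given $f$, they reduce the problem to a convex-cost circulation problem, which they solve in $\mathcal O(n^8\log^2 n)$ time. They also give dynamic programs for agreeable windows with a constant number of machines and resource types. Liu et al. (2020) give online algorithms with multiplicative guarantees for arbitrary lengths and $f(x)=x^\alpha$. Bendotti et al. (2024) study the complexity of minimizing the overload above one given resource level.

The unit-length theory is an instance of the existence of least majorized elements in integral base polyhedra; see Frank and Murota (2022). When no such element exists, it is customary to accept a loss in the objective. For example, restricted assignment admits a simultaneous 2-approximation for all $\ell_q$ norms (Azar et al., 2004), and for all symmetric norms (Goel and Meyerson, 2006). Additive tardiness guarantees are classical for a single capacity: on $m$ machines, the earliest-deadline rule is within $2P$ of the optimal maximum lateness (Gusfield, 1984).

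We are not aware of earlier work on the tardiness needed to match all convex objectives simultaneously. A weaker bound for $Q_1$ does follow readily from the unit-length theory. One rounds the windows outwards to multiples of $p$, solves the resulting unit-length problem, and delays all jobs by $p-1$. This gives tardiness $2p-2$, twice the true value, and it does not apply to unequal lengths.

Our proofs use several known tools. The relaxation in Section 4.1 is the speed scaling problem of Yao et al. (1995). Rounding partial sums is a standard device; see, e.g., Bartholdi et al. (1980). Section 5 adapts the weighted chairman assignment algorithm of Liu and Reis (2025), which extends that of Tijdeman (1980). The link between such roundings and waiting times appears in Morell and Skutella (2020). Section 6 uses taut strings, whose optimality for all convex costs is studied by Veinott (1971).

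## 3. Properties of universal schedules

For an integer $k\ge1$, the *overload* of $\mathcal S$ above level $k$ is

$$V^{\mathcal S}(k)=\int_{\mathbb R}(\ell^{\mathcal S}(t)-k)_+\,dt .$$

The following fact is standard in majorization theory.

**Lemma 1.** *Let $\mathcal S$ and $\mathcal S'$ be schedules of the same jobs, possibly preemptive. Then $cost_f(\mathcal S)\le cost_f(\mathcal S')$ for all convex $f$ if and only if $V^{\mathcal S}(k)\le V^{\mathcal S'}(k)$ for all integers $k\ge1$.*

**Proof.** The functions $(x-k)_+$ are convex, so the condition is necessary. For integer $x\ge0$,

$$f(x)=f(1)x+\sum_{k\ge1}\big(f(k+1)-2f(k)+f(k-1)\big)(x-k)_+ .$$

The coefficients in the sum are non-negative, and both loads have integral $\sum_j p_j$. Hence the condition is sufficient. □

In particular, if some feasible schedule fits on $m$ machines, then so does every universal schedule.

**Example 1.** Let $p\ge2$ and $k,N\ge1$ be integers, and put $T=N(p+1)$ and $M=Nk$. All jobs have length $p$, and there are two kinds of them:

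- for each $i=1,\dots,N$, a group of $k+1$ *fixed* jobs with window $[i(p+1)-p,\ i(p+1))$;
- $(k+1)M$ *free* jobs with window $[0,T+Mp)$.

The fixed jobs leave $N$ gaps of length 1 in $[0,T)$. Schedule $\mathcal S_1$ starts $k+1$ free jobs at each of the times $T,T+p,\dots,T+(M-1)p$. Thus $V^{\mathcal S_1}(k+1)=0$.

Schedule $\mathcal S_2$ starts $k$ free jobs at each of these times, and $k$ at the beginning of each gap. Its load is at least $k$ throughout $[0,T+Mp)$, so

$$V^{\mathcal S_2}(k)=(k+1)(N+M)p-k(T+Mp)=(N+M)p-kN .$$

Both schedules are feasible.

**Proposition 1.** *Let $p\ge2$. For $k=p$ and $N=p^2$, every universal schedule for Example 1 has tardiness at least $p-1$. For $k=N=1$, the instance has four jobs and two distinct windows, and no feasible schedule is universal.*

**Proof.** Let $\mathcal S$ be universal with tardiness $\delta<p-1$. Comparison with $\mathcal S_1$ shows that its load never exceeds $k+1$.

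All $k+1$ fixed jobs of group $i$ run throughout $[i(p+1)-p+\delta,\ i(p+1))$, so no free job meets any of these $N$ intervals. The rest of $[0,T)$ consists of separate intervals of length $1+\delta<p$. Therefore all free jobs run inside $[T,T+Mp+\delta)$, and

$$V^{\mathcal S}(k)\ge N(p-\delta)+(k+1)Mp-k(Mp+\delta)=V^{\mathcal S_2}(k)+N(k-\delta)-k\delta .$$

Universality now requires $N(k-\delta)\le k\delta$. For $k=p$ and $N=p^2$, the left-hand side exceeds $p^2$ and the right-hand side is below $p^2$. The inequality also fails for $k=N=1$ and $\delta=0$. □

## 4. A rounding approach for problem $Q_1$

In Section 4.1 we derive a lower bound on all overloads, valid for arbitrary processing times. In Section 4.2 we round the underlying relaxation without exceeding this bound. Together they give the following result.

**Theorem 1.** *Suppose all jobs have processing time $p$. In $\mathcal O(n^2)$ time one can find a universal schedule with integer starting times and tardiness at most $p-1$. For every convex $f$, it also costs no more than any feasible preemptive schedule. For every $p$, the bound $p-1$ is best possible, even if real starting times are allowed.*

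### 4.1. The fluid relaxation

The release dates and deadlines divide the horizon into fewer than $2n$ elementary intervals. Distribute the work $p_j$ of each job fractionally among the elementary intervals of its window. Let $\sigma(t)$ be the work in the elementary interval containing $t$, divided by the length of that interval. Outside the horizon, let $\sigma(t)=0$.

We fix a distribution minimizing $\int\sigma^2$. The resulting $\sigma$ is the optimal speed profile of Yao et al. (1995), and it can be computed in $\mathcal O(n^2)$ time (Li et al., 2014, Theorem 2).

Let $w(a,b)$ be the total processing time of the jobs whose windows lie in $[a,b)$. By construction,

$$\int_a^b\sigma(t)\,dt\ge w(a,b)\qquad\text{for all }a<b. \tag{1}$$

For an integer $k\ge1$, let $\mathcal E_k$ be the family of maximal intervals of $\{t\mid\sigma(t)>k\}$. These intervals have integer endpoints. Define

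$$L_k=\int_{\mathbb R}(\sigma(t)-k)_+\,dt .$$

**Lemma 2.** *Equality holds in (1) for every $[a,b)\in\mathcal E_k$. Moreover, $V^{\mathcal S'}(k)\ge L_k$ for every feasible schedule $\mathcal S'$, preemptive or not.*

**Proof.** Suppose $J_j$ has positive work in $[a,b)\in\mathcal E_k$. Then $\sigma>k$ throughout its window. Otherwise, moving a little of this work to an elementary interval with $\sigma\le k$ would decrease $\int\sigma^2$. The window therefore lies in $[a,b)$, which proves equality in (1). Consequently,

$$V^{\mathcal S'}(k)\ge\sum_{[a,b)\in\mathcal E_k}\int_a^b(\ell^{\mathcal S'}(t)-k)\,dt\ge\sum_{[a,b)\in\mathcal E_k}\big(w(a,b)-k(b-a)\big)=L_k .\qquad\square$$

By Lemmas 1 and 2, it suffices to construct a schedule with $V^{\mathcal S}(k)\le L_k$ for all $k$.

### 4.2. Solution method

Let $U(t)=\int_{-\infty}^t\sigma$. Algorithm 1 starts one job in a unit time slot for each multiple of $p$ that $U$ reaches in that slot.

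> **Algorithm 1.** Universal schedule for equal-length jobs
>
> **Require:** $p$ and the windows $[r_j,d_j)$.
>
> **Ensure:** A universal schedule of tardiness at most $p-1$.
>
> 1. Compute $\sigma$ and $U$.
> 2. For $i=1,\dots,n$, let $s_i$ be the smallest integer with $U(s_i+1)\ge ip$.
> 3. Match the jobs to the starting times $s_1,\dots,s_n$ so that $r_j\le S_j\le d_j-1$.

For integer $t$, the number of jobs started before $t$ is $Y(t)=\lfloor U(t)/p\rfloor$.

**Lemma 3.** *The matching in Step 3 exists.*

**Proof.** For integers $a<b$, the interval $[a,b)$ contains $Y(b)-Y(a)$ of the starting times, counted with multiplicity. Since $w(a,b)/p$ is an integer, (1) gives $Y(b)-Y(a)\ge w(a,b)/p$.

Given any set of jobs, apply this inequality to each maximal interval in the union of their windows. It shows that the union contains at least as many starting times as there are jobs in the set. The claim follows from Hall's theorem. □

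The load on the slot $[t-1,t)$ is $Y(t)-Y(t-p)$, a rounded moving average of $\sigma$. Averaging cannot increase an overload, but rounding might. The next lemma shows that, at every level, the rounding errors at the two ends of each interval of $\mathcal E_k$ cancel.

**Lemma 4.** *The schedule $\mathcal S$ of Algorithm 1 satisfies $V^{\mathcal S}(k)\le L_k$ for every integer $k\ge1$.*

**Proof.** Fix $k$ and put $Z(t)=U(t)-kt$. For integer $t$ and real $x$, define

$$g_t(x)=\Big\lfloor\frac{x+kt}{p}\Big\rfloor,\qquad G(x)=\sum_{t=0}^{p-1}g_t(x).$$

Each $g_t$ is non-decreasing. We have $g_t(x+p)=g_t(x)+1$, $g_t(x+k)=g_{t+1}(x)$ and $g_{t+p}(x)=g_t(x)+k$. Hence

$$G(x+p)=G(x)+p,\qquad G(x+k)=G(x)+k. \tag{2}$$

Moreover, $Y(t)=g_t(Z(t))$ and $Y(t-p)+k=g_t(Z(t-p))$. Therefore

$$Y(t)-Y(t-p)-k=\sum_{s=t-p+1}^{t}\big[g_t(Z(s))-g_t(Z(s-1))\big]. \tag{3}$$

Let $E$ be the set of integers $s$ such that $\sigma>k$ on $[s-1,s)$. The term with index $s$ in (3) is non-negative if $s\in E$, and non-positive otherwise. So the positive part of (3) is at most the sum of its terms with $s\in E$. Summing over $t$ gives

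$$V^{\mathcal S}(k)\le\sum_{s\in E}\ \sum_{t=s}^{s+p-1}\big[g_t(Z(s))-g_t(Z(s-1))\big].$$

For fixed $s$, the bracket depends only on $t$ modulo $p$. The inner sum thus equals $G(Z(s))-G(Z(s-1))$, and telescoping yields

$$V^{\mathcal S}(k)\le\sum_{[a,b)\in\mathcal E_k}\big[G(Z(b))-G(Z(a))\big].$$

By Lemma 2, $Z(b)-Z(a)=w(a,b)-k(b-a)$ for $[a,b)\in\mathcal E_k$. This is an integer combination of $p$ and $k$, so (2) gives $G(Z(b))-G(Z(a))=Z(b)-Z(a)$. These differences add up to $L_k$. □

**Proof of Theorem 1.** By Lemma 3, each job $J_j$ completes by $d_j+p-1$. The cost guarantees follow from Lemmas 1, 2 and 4, and optimality of the bound follows from Proposition 1. Step 2 takes linear time, since $U$ has $\mathcal O(n)$ linear pieces. Step 3 takes $\mathcal O(n\log n)$ time by the earliest-deadline matching rule of Glover (1967). □

For the four-job instance of Example 1 with $p=2$, the algorithm starts the fixed jobs at times 1 and 2, and the free jobs at times 3 and 4. With tardiness 1, it attains both the peak load 2 of $\mathcal S_1$ and the overload $V^{\mathcal S_2}(1)=3$.

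## 5. A solution to problem $Q_2$

For unequal lengths, the load is no longer determined by the numbers of jobs started. Instead, we assign the jobs to numbered machines so that, for every $k$, the machines with index above $k$ receive at most $L_k$ work in total.

**Theorem 2.** *For arbitrary processing times, one can find in $\mathcal O(n^2)$ time a universal schedule with integer starting times in which each job $J_j$ has tardiness less than $p_j+3P/2\le5P/2$. For every convex $f$, it also costs no more than any feasible preemptive schedule.*

### 5.1. Ordering the jobs

Consider one auxiliary machine of speed $\hat\sigma(t)=\max\{\sigma(t),1\}$. Whenever it is free and released jobs are waiting, it starts one with the earliest deadline and runs it to completion. Index the jobs in this order, and let $J_j$ occupy $[u_j,v_j)$. Then $r_j\le u_j$ and $\int_{u_j}^{v_j}\hat\sigma=p_j$.

The next proof is the usual analysis of this rule (see Lenstra and Shmoys, 2020), with work in place of time.

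**Lemma 5.** *If $v_j>d_j$, then $\int_{d_j}^{v_j}\hat\sigma\le P$. Moreover, $r_h\le d_j$ whenever $h\le j$.*

**Proof.** Let $g\le j$ be the smallest index such that $J_g,\dots,J_j$ run without intermediate idle time and all have deadlines at most $d_j$. Let $\rho$ be their earliest release date.

If $g=1$, or the machine is idle just before $u_g$, then $\rho=u_g$. Otherwise $v_{g-1}=u_g$ and $d_{g-1}>d_j$, so $\rho>u_{g-1}$. In both cases $\int_\rho^{u_g}\hat\sigma\le P$. By (1),

$$\int_\rho^{v_j}\hat\sigma\le P+w(\rho,d_j)\le P+\int_\rho^{d_j}\hat\sigma ,$$

which proves the first claim.

If $h\le j$ and $r_h>d_j$, then $J_j$ is waiting at time $u_h$ and $d_j<d_h$. This contradicts the choice of $J_h$. □

Since $w(a,b)\le n(b-a)$ for all $a<b$, Lemma 2 shows that $\mathcal E_n$ is empty, so $\hat\sigma\le n$. We split the speed into layers

$$\sigma_i(t)=\min\{1,(\hat\sigma(t)-i+1)_+\},\qquad i=1,\dots,n.$$

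They are non-increasing in $i$ and sum to $\hat\sigma$, so $\sigma_i\le\min\{1,\hat\sigma/i\}$. The fractional share of machine $i$ in the first $j$ jobs is

$$X_i(j)=\sum_{h=1}^{j}\int_{u_h}^{v_h}\sigma_i(t)\,dt .$$

Each $X_i$ is non-decreasing, and $\sum_iX_i(j)=p_1+\dots+p_j$. For every $k\ge1$,

$$\sum_{i>k}X_i(n)\le\int_{\mathbb R}(\hat\sigma(t)-k)_+\,dt=L_k. \tag{4}$$

### 5.2. Assigning the jobs to machines

For an assignment of the jobs to machines $1,\dots,n$, let $W_i(j)$ be the total length of those among $J_1,\dots,J_j$ that go to machine $i$.

Liu and Reis (2025) show how to achieve $|W_i(j)-X_i(j)|<P$ for all $i$ and $j$. We also need to preserve all the inequalities (4) with no error. We use their earliest-deadline rule with two changes: machine 1 has priority, and ties go to the smallest machine index. The proofs of (a) and (b) below adapt their argument, and (c) is the additional property.

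**Lemma 6.** *In $\mathcal O(n^2)$ time one can find an assignment such that*

*(a) if $J_j$ goes to machine $i$, then $W_i(j)<X_i(j)+p_j$;*

*(b) for $j=0,\dots,n$, we have $W_1(j)\ge X_1(j)$, and $W_i(j)>X_i(j)-P$ for $i\ge2$;*

*(c) $\sum_{i>k}W_i(n)\le\sum_{i>k}X_i(n)$ for every $k\ge1$.*

**Proof.** We assign $J_j$ in step $j$. Machine $i$ is *open* in this step if $W_i(j-1)<X_i(j)$. Some machine is open, because $\sum_i(X_i(j)-W_i(j-1))=p_j>0$. The *due index* of machine $i$ is

$$D_i(j)=\min\{t\in\{1,\dots,n\}\mid X_i(t)\ge W_i(j-1)+P\},$$

where $\min\emptyset=\infty$.

If machine 1 is open, we choose it. Otherwise we choose an open machine with the smallest due index, breaking ties by the smallest $i$. Each $D_i(j)$ is non-decreasing in $j$, so the procedure takes $\mathcal O(n^2)$ time in total.

The rule has two immediate consequences.

- (i) Suppose machine $i\ge2$ is chosen in step $s$. If $q=1$, or $(D_q(s),q)$ is lexicographically smaller than $(D_i(s),i)$, then machine $q$ is not open in that step. Hence $W_q(s)\ge X_q(s)$.
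- (ii) If machine $i$ is chosen in step $j$ and $D_i(j)\le t\le n$, then $W_i(j)\le X_i(t)$.

*Proof of (a).* The chosen machine is open, which gives (a). It follows that $W_1(t)<X_1(t)+P$ for all $t$.

*Proof of (b).* For machine 1 we use induction on $j$. If it is chosen in step $j$, then $W_1$ grows by $p_j$ and $X_1$ by at most $p_j$. Otherwise it is not open, and the inequality holds by definition.

For the other machines, fix $t\ge1$. Let $s\le t$ be the last step in which a machine $i\ge2$ with $D_i(s)>t$ is chosen, and let $s=0$ if there is none. Put

$$Q=\{i\ge2\mid X_i(t)\ge W_i(s)+P\}.$$

A machine $i\ge2$ outside $Q$ satisfies $W_i(t)\ge W_i(s)>X_i(t)-P$, as required.

Every $i\in Q\cup\{1\}$ satisfies $W_i(s)\ge X_i(s)$. This is trivial for $s=0$. For $s\ge1$ it follows from (i), since $D_i(s)\le t$ for $i\in Q$.

By the choice of $s$, each of $J_{s+1},\dots,J_t$ goes to machine 1 or to a machine whose current due index is at most $t$. In either case the machine belongs to $Q\cup\{1\}$. Therefore

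$$\sum_{i\in Q\cup\{1\}}\big(W_i(t)-X_i(t)\big)\ge0. \tag{5}$$

The terms of (5) with $i\in Q$ are non-positive. Indeed, if machine $i$ receives one of $J_{s+1},\dots,J_t$, apply (ii) to the last such job. If it does not, use the definition of $Q$. Hence, for each $i\in Q$,

$$X_i(t)-W_i(t)\le W_1(t)-X_1(t)<P .$$

*Proof of (c).* Fix $k\ge1$. Now let $s$ be the last step in which a machine $i>k$ with $D_i(s)=\infty$ is chosen, and let $s=0$ if there is none. Let $Q$ consist of the machines $i>k$ that receive a job after step $s$, and let $R$ consist of the other machines $i>k$.

After step $s$, the machines in $Q$ are chosen only with finite due indices. By (ii),

$$W_i(n)\le X_i(n)\qquad\text{for all }i\in Q. \tag{6}$$

If $s\ge1$, their due indices are also finite in step $s$, by monotonicity. So (i) gives $W_i(s)\ge X_i(s)$ for all $i\in Q\cup\{1,\dots,k\}$, and this also holds for $s=0$. Since $\sum_iW_i(s)=\sum_iX_i(s)$, we obtain

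$$\sum_{i\in R}W_i(n)=\sum_{i\in R}W_i(s)\le\sum_{i\in R}X_i(s)\le\sum_{i\in R}X_i(n).$$

Adding the inequalities (6) proves (c). □

### 5.3. The resulting schedule

**Proof of Theorem 2.** Take the assignment of Lemma 6. Each machine processes its jobs at unit speed in index order, as early as the release dates allow. The resulting schedule $\mathcal S$ has integer starting times.

At any time, $(\ell^{\mathcal S}-k)_+$ is at most the number of busy machines with index above $k$. By Lemma 6(c) and (4),

$$V^{\mathcal S}(k)\le\sum_{i>k}W_i(n)\le L_k .$$

The cost guarantees follow from Lemmas 1 and 2.

Now let $J_j$ run on machine $i$, and let $J_h$, $h\le j$, be the first job of the busy period containing it. Then $J_h$ starts at $r_h$, and $J_j$ completes at

$$C_j=r_h+W_i(j)-W_i(h-1).$$

We have $r_h\le u_h$, and $r_h\le d_j$ by Lemma 5. Using $\sigma_i\le1$ before $d_j$ and $\sigma_i\le\hat\sigma/i$ after it, Lemma 5 gives

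$$X_i(j)-X_i(h-1)\le\int_{r_h}^{v_j}\sigma_i\le d_j-r_h+\frac Pi .$$

Parts (a) and (b) of Lemma 6 now yield $C_j<d_j+p_j+P$ for $i=1$, and $C_j<d_j+p_j+P+P/i$ for $i\ge2$. Both bounds are at most $d_j+p_j+3P/2$.

Finally, the breakpoints of $\hat\sigma$ and the points $u_j,v_j$ define $\mathcal O(n)$ intervals, so all values $X_i(j)$ can be computed in $\mathcal O(n^2)$ time. □

## 6. A solution to problem $Q_3$ without tardiness

In this section we compare with non-preemptive schedules only. We optimize separately on each residue class of time modulo $p$, and then show that the solutions fit together.

**Theorem 3.** *If all jobs have processing time $p$ and the windows are agreeable, then there is a feasible universal schedule with integer starting times. It can be found in $\mathcal O(n^2)$ time.*

Index the jobs in agreeable order. For integer $t$, let

$$A(t)=|\{j\mid d_j-p\le t\}|,\qquad B(t)=|\{j\mid r_j\le t\}| .$$

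These functions are non-decreasing, and $A\le B$. Both equal $0$ for small $t$ and $n$ for large $t$. Let $y:\mathbb Z\to\mathbb R$ be the unique solution of

$$\text{minimize }\sum_{t\in\mathbb Z}\big(y(t)-y(t-p)\big)^2\quad\text{s.t.}\quad A(t)\le y(t)\le B(t)\ \text{ for all }t. \tag{7}$$

Only finitely many variables are free, and (7) splits into one problem for each residue class. With $\Delta y(t)=y(t+p)-2y(t)+y(t-p)$, optimality in the variable $y(t)$ means that

$$y(t)>A(t)\ \Rightarrow\ \Delta y(t)\ge0,\qquad y(t)<B(t)\ \Rightarrow\ \Delta y(t)\le0. \tag{8}$$

No constraint of (7) links different residue classes. Nevertheless, the following holds.

**Lemma 7.** *The function $y$ is non-decreasing.*

**Proof.** The function $e(t)=y(t)-y(t+1)$ has finite support. Suppose its maximum is positive, and let $t$ be the largest maximizer. Then

$$y(t)>y(t+1)\ge A(t+1)\ge A(t),\qquad y(t+1)<y(t)\le B(t)\le B(t+1).$$

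By (8), $\Delta y(t)\ge0\ge\Delta y(t+1)$, so $e(t+p)+e(t-p)\ge2e(t)$. This is impossible, since $e(t+p)<e(t)$ and $e(t-p)\le e(t)$. □

Define $\mathcal S$ by $S_j=\min\{t\in\mathbb Z\mid y(t)\ge j\}$.

**Lemma 8.** *The schedule $\mathcal S$ is feasible and universal.*

**Proof.** From $B(S_j)\ge j$ we get $r_j\le S_j$. From $y(d_j-p)\ge A(d_j-p)\ge j$ we get $S_j\le d_j-p$. Thus $\mathcal S$ is feasible. By Lemma 7, its load on $[t,t+1)$ is $\lfloor y(t)\rfloor-\lfloor y(t-p)\rfloor$.

Fix an integer $k\ge1$, and let $F=\{t\in\mathbb Z\mid y(t)-y(t-p)>k\}$. The load on $[t,t+1)$ is at least $k$ if $t\in F$, and at most $k$ otherwise.

Partition $F$ into maximal progressions $a+p,a+2p,\dots,b$. For each of them, $\Delta y(a)>0>\Delta y(b)$. By (8), $y(a)=B(a)$ and $y(b)=A(b)$, and both values are integers. Summing over the progressions gives

$$V^{\mathcal S}(k)=\sum\Big(A(b)-B(a)-k\,\frac{b-a}{p}\Big). \tag{9}$$

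Let $\mathcal S'$ be any feasible schedule, and let $\theta\in[0,1)$. For integer $t$, put $Y'(t)=|\{j\mid S'_j\le t+\theta\}|$. Then $A\le Y'\le B$, because the release dates are integers. Also $\ell^{\mathcal S'}(t+\theta)=Y'(t)-Y'(t-p)$. Since $Y'(b)-Y'(a)\ge A(b)-B(a)$, equation (9) implies

$$V^{\mathcal S}(k)\le\sum_{t\in F}\big(\ell^{\mathcal S'}(t+\theta)-k\big)\le\sum_{t\in\mathbb Z}\big(\ell^{\mathcal S'}(t+\theta)-k\big)_+ .$$

Integrating over $\theta$ gives $V^{\mathcal S}(k)\le V^{\mathcal S'}(k)$, and Lemma 1 applies. □

**Proof of Theorem 3.** By Lemma 8, only the running time remains. If $t$ is congruent modulo $p$ to no release date and no deadline, then the classes of $t$ and $t-1$ have the same sequences of bounds in (7). By uniqueness, $y(t)=y(t-1)$. Hence all starting times lie in the at most $2n$ classes of the release dates and deadlines.

Fix one such class. If $\Delta y(t)>0$, then $y(t)=B(t)$ by (8), and $y(t+p)>y(t)$ by Lemma 7. Thus $B(t+p)>B(t)$. Similarly, $\Delta y(t)<0$ implies $A(t-p)<A(t)$. At most $2n$ points of the class satisfy $B(t+p)>B(t)$ or $A(t-p)<A(t)$. At the first of them $A=B=0$, and at the last $A=B=n$.

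The piecewise-linear graph of $y$ on this class passes through the vertical segments $\{t\}\times[A(t),B(t)]$ at these points. It bends upwards only at their upper ends, and downwards only at their lower ends. It is therefore the shortest path, or taut string, through the segments. The funnel algorithm of Lee and Preparata (1984) finds this path in $\mathcal O(n)$ time.

One scan of the path gives, for every $j$, the first point of the class with $y\ge j$. Taking minima over the classes gives $\mathcal S$ in $\mathcal O(n^2)$ time. □

## 7. Conclusions

We have measured the failure of universal optimality in units of time, for jobs with unit resource requirements and integer data. For a common processing time $p$, the tardiness needed to match every convex optimum with a single schedule is exactly $p-1$ in the worst case, and zero for agreeable windows. For arbitrary processing times up to $P$, the worst-case value lies between $P-1$ and $5P/2$.

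We have not determined the exact value in the last case. It would also be interesting to know whether a similar result holds when the jobs require different amounts of the resource.
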